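# On semismoothness\*, radial curvature, and degenerate constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the normal cone mapping of a $C^2$ constraint system is semismooth\*. The only constraint qualification is metric subregularity, and the setting covers nonlinear, second-order cone and semidefinite programming. We show that one scalar inequality is necessary and sufficient. It concerns the curvature of the feasible set in the direction pointing away from the reference point. In particular, semismoothness\* never fails in directions with zero primal part. For the standard cones, the criterion contains no second derivatives of the constraint function. For polyhedral constraints it becomes Whitney's condition on secants and tangent spaces, which also gives the exact order of semismoothness\*.

## 1 Introduction

*Semismoothness\** was introduced by Gfrerer and Outrata [9] as the approximation property behind their Newton method for generalized equations. When the method is applied to a variational inequality over
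$$\Gamma=\{x\mid g(x)\in D\},$$
the property is required of the *normal cone mapping* $N_\Gamma$. For convex $\Gamma$ it amounts, up to directional differentiability, to the classical semismoothness of the projection onto $\Gamma$, see [9, Corollary 3.8].

The available sufficient conditions are of two kinds. The first asks all data, including $g$, to be tame, e.g., semialgebraic or subanalytic [3, 10]. The second admits general smooth $g$ but restricts degeneracy, by a constant rank condition [14] or by non-degeneracy [12].

The result closest to ours is due to Benko [1, Corollary 5.3]. For polyhedral $D$, he showed that non-degeneracy in a direction $u$, a notion from [2], implies semismoothness\* in the directions $(u,u^*)$. His proof goes through the *inner calmness\** of the multiplier mapping. As noted in [1, Remark 5.4], the directions $(0,u^*)$ then call for full non-degeneracy, unless isolated calmness of $N_\Gamma$ excludes them. By contrast, the graphical derivative of $N_\Gamma$ is known under metric subregularity alone [8, 13].

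We therefore ask what it is about a degenerate system that can destroy semismoothness\*. The natural suspects are the multipliers, which may be non-unique and converge slowly, and the second derivatives of $g$. We are not aware of an earlier characterization, even for finitely many inequalities.

After the preliminaries in Section 2, we answer the question in Section 3. By Theorem 3.3, the only possible obstruction is excess curvature of $\Gamma$ at nearby points $x$ in the radial direction $x-\bar x$. No rate of convergence of the multipliers is needed, and the directions $(0,u^*)$ are always harmless. Theorem 3.5 expresses the criterion through $D$, $g$ and $\nabla g$ only.

In Section 4, we apply this to polyhedral $D$. There $N_\Gamma$ is semismooth\* at all points $(\bar x,x^*)$ of its graph if and only if
$$\operatorname{dist}\big(x-\bar x,\operatorname{lin}T_\Gamma(x)\big)=o(\|x-\bar x\|)\quad\text{as }\Gamma\ni x\to\bar x. \tag{1.1}$$
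This is Whitney's condition (b) [18] over the point $\bar x$, with lineality spaces in place of the tangent spaces to strata. Thus a second-order property of $\Gamma$ is decided by its tangent cones. Condition (1.1) can fail for two convex $C^\infty$ inequalities with a Slater point, and it does not suffice for the second-order cone.

Two ideas are borrowed. Curve selection is the source of semismoothness in the tame setting [3]. Our $g$ is not tame, so we apply curve selection to a set containing all possible Taylor remainders, in the spirit of Kuo's horn neighbourhoods [11]. Further, Lemma 3.2 rests on the link between second subderivatives and Hessians of Moreau envelopes from [15].

We use the notation of [17]. In particular, $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ are the tangent, regular normal and limiting normal cones to a closed set $\Omega$. The critical cone is $\mathcal K_\Omega(x,x^*)=T_\Omega(x)\cap[x^*]^\perp$. The symbols $\operatorname{sp}$, $\operatorname{lin}$ and $\operatorname{ri}$ denote the linear hull, the lineality space and the relative interior. A sequence converges to $x$ *from direction* $u$ if it has the form $x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to u$.

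## 2 Preliminaries

The following assumptions hold throughout.

* **(A1)** The map $g:\mathbb R^n\to\mathbb R^m$ is $C^2$ and $g(\bar x)=0$.
* **(A2)** $D$ is a closed convex cone, definable in an o-minimal structure on the real field (for instance, semialgebraic).
* **(A3)** There is $\kappa>0$ with $\operatorname{dist}(x,\Gamma)\le\kappa\operatorname{dist}(g(x),D)$ for all $x$ near $\bar x$.

Working at the vertex of a cone is no restriction for convex polyhedral sets, second-order cones, semidefinite cones and their products. These sets are $C^2$-cone reducible at each of their points [4, Definition 3.135]. The reduction yields a cone of the same class, leaves $\Gamma$ locally unchanged and preserves metric subregularity.

We fix $\bar x^*\in N_\Gamma(\bar x)$ and write
$$A=\nabla g(\bar x),\qquad \rho=\rho(x,x^*)=\|x-\bar x\|+\|x^*-\bar x^*\|.$$

**Definition 2.1.** The mapping $N_\Gamma$ is *semismooth\* at $(\bar x,\bar x^*)$ in direction $(u,u^*)$* if $\langle w,u\rangle=\langle w^*,u^*\rangle$ whenever $(w,-w^*)$ is a limit of regular normals to $\operatorname{gph}N_\Gamma$ at points converging to $(\bar x,\bar x^*)$ from $(u,u^*)$. It is *semismooth\* at $(\bar x,\bar x^*)$* if this holds in every direction.

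By [9, Corollary 3.3], the latter means that
$$\langle w,x-\bar x\rangle-\langle w^*,x^*-\bar x^*\rangle=o(\rho) \tag{2.1}$$
uniformly in unit vectors $(w,-w^*)\in\widehat N_{\operatorname{gph}N_\Gamma}(x,x^*)$. If $o(\rho)$ can be replaced by $O(\rho^{1+\gamma})$, we speak of semismoothness\* *of order* $\gamma$.

We measure curvature by the second subderivative of the indicator function,
$$d^2\delta_\Omega(x|x^*)(z)=\liminf_{\substack{s\downarrow0,\ z'\to z\\ x+sz'\in\Omega}}\frac{-2\langle x^*,z'\rangle}{s}.$$
It is positively homogeneous of degree two in $z$, equals $+\infty$ off $T_\Omega(x)$, and is nonpositive at $z=0$. It is nonnegative if $\Omega$ is convex and $x^*\in N_\Omega(x)$.

For $x\in\Gamma$ near $\bar x$, assumption (A3) gives
$$T_\Gamma(x)=\nabla g(x)^{-1}T_D(g(x)),\qquad N_\Gamma(x)=\widehat N_\Gamma(x)=\nabla g(x)^TN_D(g(x)).$$
Moreover, by [8, Proposition 2.1], the set of bounded multipliers
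$$\Lambda_\kappa(x,x^*)=\{\lambda\in N_D(g(x))\mid\nabla g(x)^T\lambda=x^*,\ \|\lambda\|\le\kappa\|x^*\|\}$$
is nonempty for every $x^*\in N_\Gamma(x)$.

For $\lambda\in\Lambda_\kappa(x,x^*)$, Taylor expansion of $\langle\lambda,g\rangle$ at $x$ yields
$$d^2\delta_\Gamma(x|x^*)(z)\ge\langle z,\nabla^2\langle\lambda,g\rangle(x)z\rangle+d^2\delta_D(g(x)|\lambda)(\nabla g(x)z). \tag{2.2}$$
The same expansion gives a constant $c_0$ with
$$\langle x^*,x'-x\rangle\le c_0\|x^*\|\,\|x'-x\|^2\quad\text{for }x,x'\in\Gamma\text{ near }\bar x,\ x^*\in N_\Gamma(x). \tag{2.3}$$

### 2.1 The projection

By (2.3), $\Gamma$ is prox-regular at $\bar x$. Hence the following holds, see [16]. The projection $\Pi$ onto $\Gamma$ is single-valued and Lipschitz near $\bar x$. The map $p\mapsto(\Pi(p),p-\Pi(p))$ parametrizes a neighbourhood of $(\bar x,0)$ in $\operatorname{gph}N_\Gamma$. The function $e=\frac12\operatorname{dist}(\cdot,\Gamma)^2$ has gradient $I-\Pi$. In particular, all matrices in the Clarke Jacobian $\partial\Pi(p)$ are symmetric.

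Semismoothness\*, its order, and the criteria below are invariant under the scaling $(x,x^*)\mapsto(x,\tau x^*)$, $\tau>0$, which preserves $\operatorname{gph}N_\Gamma$. In the lemmas and proofs we therefore take $\bar x^*$ so small that the parametrization is valid around $\bar p=\bar x+\bar x^*$, and that
$$\|\nabla^2\langle\lambda,g\rangle(x)\|\le\tfrac12\quad\text{for }(x,x^*)\text{ near }(\bar x,\bar x^*)\text{ and }\lambda\in\Lambda_\kappa(x,x^*). \tag{2.4}$$

Let $p=x+x^*$ with $(x,x^*)\in\operatorname{gph}N_\Gamma$ near $(\bar x,\bar x^*)$. A pair $(w,-w^*)$ is a regular normal to the graph at $(x,x^*)$ exactly when the function $\psi=\langle w+w^*,\Pi(\cdot)\rangle-\langle w^*,\cdot\rangle$ satisfies
$$\psi(p')\le\psi(p)+o(\|p'-p\|).$$
Then $0$ is a Clarke subgradient of $\psi$ at $p$, so $w^*=V(w+w^*)$ for some $V\in\partial\Pi(p)$ by [6, Theorem 2.6.6]. Consequently,
$$\langle w,v\rangle-\langle w^*,v^*\rangle=\langle w+w^*,\,v-V(v+v^*)\rangle\quad\text{for all }v,v^*. \tag{2.5}$$
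If $\Pi$ is differentiable at $p$, we can take $V=\nabla\Pi(p)$. In this case every vector $\xi$ occurs as $w+w^*$, namely for $w^*=V\xi$.

**Lemma 2.2.** *The following are equivalent.*

(i) *$N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ in direction $(u,u^*)$.*

(ii) *$V_k(u+u^*)\to u$ whenever $(x_k,x_k^*)\in\operatorname{gph}N_\Gamma$ converges to $(\bar x,\bar x^*)$ from $(u,u^*)$ and $V_k\in\partial\Pi(x_k+x_k^*)$.*

(iii) *Statement (ii) holds when $\Pi$ is differentiable at each $x_k+x_k^*$ and $V_k$ is its Jacobian there.*

*Proof.* The implications (ii)⇒(i)⇒(iii) follow from (2.5), the remark after it, and the boundedness of $V_k$.

Suppose that (ii) fails, so that $\|V_k(u+u^*)-u\|>\varepsilon>0$ along a subsequence. The Clarke Jacobian is the convex hull of limits of Jacobians. Hence the same inequality holds for the Jacobian at some point within distance $t_k/k$ of $x_k+x_k^*$. Since $\Pi$ is Lipschitz, the corresponding points of the graph still converge from $(u,u^*)$. Thus (iii) fails. ∎

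We need one more identity. Given $\xi\in\mathbb R^n$, put $z(s)=(\Pi(p+s\xi)-x)/s$, so that $x+sz(s)\in\Gamma$. We compute $e(p+s\xi)$ once as $\frac12\|x^*+s(\xi-z(s))\|^2$ and once by integrating $\nabla e(p+\sigma\xi)=x^*+\sigma(\xi-z(\sigma))$. Comparing the results gives
$$\frac{-2\langle x^*,z(s)\rangle}{s}=\frac2{s^2}\int_0^s\sigma\langle\xi-z(\sigma),\xi\rangle\,d\sigma-\|\xi-z(s)\|^2. \tag{2.6}$$

### 2.2 Definable curves

We use three standard facts, see [7].

* Sets described by first-order formulas involving definable sets are definable.
* Each point of $\operatorname{cl}Z\setminus Z$, with $Z$ definable, is the limit of a definable curve in $Z$.
* A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0)$.

For a definable function $f$ and $j\in\{0,1,2\}$, it follows that
$$f(t)=o(t^j)\quad\Longrightarrow\quad f'(t)=o(t^{j-1})\qquad(t\downarrow0). \tag{2.7}$$
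Indeed, $t^{1-j}f'(t)$ has a limit in $[-\infty,\infty]$. If this limit were nonzero, integration would contradict the assumption.

## 3 Semismoothness\* and radial curvature

### 3.1 Multipliers without a rate

Inner calmness\* provides multipliers with bounded difference quotients. The next proposition takes its place. It applies to every convergent sequence of multipliers, however slow the convergence.

**Proposition 3.1.** *Let $(x_k,x_k^*)\in\operatorname{gph}N_\Gamma$ converge to $(\bar x,\bar x^*)$ from $(u,u^*)$, and let $\lambda_k\in\Lambda_\kappa(x_k,x_k^*)$ converge to $\bar\lambda$. Put*
$$\eta=u^*-\nabla^2\langle\bar\lambda,g\rangle(\bar x)u.$$
*Then*

(i) *$\langle\eta,u\rangle=0$;*

(ii) *$\langle\eta,w\rangle=0$ whenever $w_k\to w$ and the sequence $d^2\delta_D(g(x_k)|\lambda_k)(\nabla g(x_k)w_k)$ is bounded.*

*Proof.* Let $w_k$ be as in (ii), with upper bound $C$. The choice $w_k=0$ is always admissible, so we can prove both claims at once.

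Write $(x_k,x_k^*)=(\bar x,\bar x^*)+t_k(u_k,u_k^*)$. Let the matrix $B$ be the derivative of $\nabla g$ at $\bar x$ in direction $u$, so that $\eta=u^*-B^T\bar\lambda$. Consider the set $Z$ of all tuples $(t,\varepsilon,v,a,b,\lambda,y)$, where $t>0$ and $b$ is an $m\times n$ matrix, such that
$$\|a-tAv-\tfrac12t^2Bu\|\le\varepsilon t^2,\qquad\|b-A-tB\|\le\varepsilon t,\qquad\|b^T\lambda-\bar x^*-tu^*\|\le\varepsilon t,$$
$$a\in D,\qquad\lambda\in N_D(a),\qquad d^2\delta_D(a|\lambda)(by)\le C.$$
The map $g$ enters only through the constants $A$ and $B$, so $Z$ is definable.

By Taylor's formula, there are $\varepsilon_k\to0$ with
$$(t_k,\varepsilon_k,u_k,g(x_k),\nabla g(x_k),\lambda_k,w_k)\in Z.$$
Hence some definable curve in $Z$ tends to $(0,0,u,0,A,\bar\lambda,w)$. Its first component is positive and tends to zero, so it is strictly monotone near the endpoint. We use it as the parameter. The other components then become definable $C^1$ functions of $t\in(0,t_0)$.

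Apply (2.7) to $v-u$, to $\lambda-\bar\lambda$, and to the three remainders in the definition of $Z$. This gives
$$tv'\to0,\qquad t\lambda'\to0,\qquad a'=A(v+tv')+O(t),\qquad b'\to B,\qquad(b^T\lambda)'\to u^*.$$
Therefore $b^T\lambda'=(b^T\lambda)'-b'^T\lambda\to\eta$. Since $b-A=O(t)$, also $A^T\lambda'\to\eta$, although $\lambda'$ may be unbounded. It follows that
$$\begin{aligned}
\langle\lambda',a\rangle/t&=\langle A^T\lambda',v\rangle+O(t\|\lambda'\|)\to\langle\eta,u\rangle,\\
\langle\lambda',a'\rangle&=\langle A^T\lambda',v+tv'\rangle+O(t\|\lambda'\|)\to\langle\eta,u\rangle.
\end{aligned}\tag{3.1}$$

As $D$ is a cone, $\langle\lambda(t_1),a(t_2)\rangle\le0$ for all $t_1,t_2$, with equality if $t_1=t_2$. Both partial derivatives thus vanish on the diagonal:
$$\langle\lambda',a\rangle=0=\langle\lambda,a'\rangle. \tag{3.2}$$
Now (3.1) yields (i), as well as $\langle\lambda',a'\rangle\to0$.

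To prove (ii), fix $t\in(0,t_0)$ and $\theta\in\mathbb R$. By (3.2),
$$\begin{aligned}\langle\lambda(t+h),a(t+h)-a(t)\rangle&=\int_t^{t+h}\langle\lambda(t+h)-\lambda(\sigma),a'(\sigma)\rangle\,d\sigma\\&=\tfrac12h^2\langle\lambda'(t),a'(t)\rangle+o(h^2).\end{aligned}$$
Let $a(t)+s\xi\in D$, where $s\downarrow0$ and $\xi$ remains bounded. Since $\lambda(t+\theta s)$ is normal to $D$ at $a(t+\theta s)$, we obtain
$$\begin{aligned}0&\ge\langle\lambda(t+\theta s),\,a(t)+s\xi-a(t+\theta s)\rangle\\&=s\langle\lambda(t),\xi\rangle+\theta s^2\langle\lambda'(t),\xi\rangle-\tfrac12\theta^2s^2\langle\lambda'(t),a'(t)\rangle+o(s^2).\end{aligned}$$
Dividing by $s^2/2$ and letting $s\downarrow0$, $\xi\to b(t)y(t)$ gives
$$C\ge d^2\delta_D(a|\lambda)(by)\ge2\theta\langle b^T\lambda',y\rangle-\theta^2\langle\lambda',a'\rangle.$$
As $t\downarrow0$, we arrive at $C\ge2\theta\langle\eta,w\rangle$. Since $\theta\in\mathbb R$ was arbitrary, (ii) follows. ∎

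### 3.2 The characterization

The next lemma connects curvature with the Jacobian of the projection.

**Lemma 3.2.** *Let $(x,x^*)\in\operatorname{gph}N_\Gamma$ be near $(\bar x,\bar x^*)$, and let $\Pi$ be differentiable at $p=x+x^*$ with Jacobian $V$. Given $\lambda\in\Lambda_\kappa(x,x^*)$, put $H=\nabla^2\langle\lambda,g\rangle(x)$ and $G=I+H$. Then, for all $\xi,z\in\mathbb R^n$,*
$$0\le d^2\delta_D(g(x)|\lambda)(\nabla g(x)V\xi)\le\langle V\xi,\xi-GV\xi\rangle, \tag{3.3}$$
$$\tfrac12\|VGz-z\|^2\le d^2\delta_\Gamma(x|x^*)(z)-\langle z,Hz\rangle. \tag{3.4}$$

*Proof.* Abbreviate $q=d^2\delta_\Gamma(x|x^*)$. In (2.6) we have $z(s)\to V\xi$, whence $q(V\xi)\le\langle V\xi,\xi-V\xi\rangle$. Together with (2.2), this gives (3.3).

If $x+sz'\in\Gamma$, then $e(p+s\xi)\le\frac12\|x^*+s(\xi-z')\|^2$. The Hessian of $e$ at $p$ is $I-V$. Expanding both sides and letting $s\downarrow0$, $z'\to z$, we get
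$$\langle\xi,(I-V)\xi\rangle\le q(z)+\|\xi-z\|^2.$$
Take $\xi=Gz$ and put $y=VGz$. The last inequality and (3.3) become, respectively,
$$\langle z,Gz\rangle-\langle y,Gz\rangle\le q(z)-\langle z,Hz\rangle,\qquad\langle y,Gy\rangle-\langle y,Gz\rangle\le0.$$
The left-hand sides add up to $\langle y-z,G(y-z)\rangle$, which is at least $\frac12\|y-z\|^2$ by (2.4). ∎

We can now prove the main result.

**Theorem 3.3 (Radial curvature criterion).** *Under (A1)–(A3), the following are equivalent for every direction $(u,u^*)$.*

(i) *$N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ in direction $(u,u^*)$.*

(ii) *For every sequence $(x_k,x_k^*)\in\operatorname{gph}N_\Gamma$ converging to $(\bar x,\bar x^*)$ from $(u,u^*)$, there are $z_k\to u$ with*
$$\limsup_{k\to\infty}\,d^2\delta_\Gamma(x_k|x_k^*)(z_k)\le\langle u,u^*\rangle. \tag{3.5}$$

*Proof.* Put $\xi=u+u^*$.

Assume (i). Consider a sequence as in (ii), with step sizes $t_k$, and put $p_k=x_k+x_k^*$. By Lemma 2.2 (ii),
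$$\varepsilon_k:=\sup\{\|V\xi-u\|\mid V\in\partial\Pi(p),\ \|p-p_k\|\le t_k/k\}\to0.$$
Fix $k$. By the mean value theorem [6, Proposition 2.6.5], the quotient $z(s)=(\Pi(p_k+s\xi)-x_k)/s$ satisfies $\|z(s)-u\|\le\varepsilon_k$ for all small $s>0$. For such $s$, (2.6) gives
$$-2\langle x_k^*,z(s)\rangle/s=\langle u^*,\xi\rangle-\|u^*\|^2+O(\varepsilon_k)=\langle u,u^*\rangle+O(\varepsilon_k),$$
with constants independent of $s$ and $k$. Let $z_k$ be a cluster point of $z(s)$ as $s\downarrow0$. Then $z_k\to u$ and (3.5) holds.

Conversely, assume (ii). We verify Lemma 2.2 (iii). Let $(x_k,x_k^*)$ and $V_k$ be as there, take $z_k$ from (ii), and pick $\lambda_k\in\Lambda_\kappa(x_k,x_k^*)$. By boundedness, it suffices to treat subsequences along which $V_k\to V$ and $\lambda_k\to\bar\lambda$.

Put $H=\nabla^2\langle\bar\lambda,g\rangle(\bar x)$, $G=I+H$ and $\eta=u^*-Hu$. Then
$$\xi=Gu+\eta,$$
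and we compute $V$ on each summand.

Applying (3.4) to $z_k$, and using (3.5) and Proposition 3.1 (i), we obtain
$$\tfrac12\|VGu-u\|^2\le\langle u,u^*\rangle-\langle u,Hu\rangle=\langle u,\eta\rangle=0.$$

Next, fix $\zeta\in\mathbb R^n$. By (3.3), the vectors $w_k=V_k\zeta$ satisfy the assumption of Proposition 3.1 (ii). Hence $\langle\eta,V\zeta\rangle=0$. Since $\zeta$ is arbitrary and $V$ is symmetric, $V\eta=0$.

Altogether $V\xi=u$, as required. ∎

For $u=0$, condition (3.5) holds with $z_k=0$. This removes the difficulty described in [1, Remark 5.4], also beyond polyhedrality.

**Corollary 3.4.** *Under (A1)–(A3), $N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ in every direction $(0,u^*)$.*

Next we eliminate the second derivatives of $g$. Suppose that $D$ is $C^2$-cone reducible at each of its points. Then, under (A3), the chain rule of Mohammadi, Mordukhovich and Sarabi [13, Sections 5 and 6] states that
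$$d^2\delta_\Gamma(x|x^*)(z)=\max_{\lambda\in\Lambda_\kappa(x,x^*)}\Big\{\langle z,\nabla^2\langle\lambda,g\rangle(x)z\rangle+d^2\delta_D(g(x)|\lambda)(\nabla g(x)z)\Big\} \tag{3.6}$$
for $x\in\Gamma$ near $\bar x$, $x^*\in N_\Gamma(x)$ and all $z$. Define
$$c(x,x^*;z)=\sup_{\lambda\in\Lambda_\kappa(x,x^*)}d^2\delta_D(g(x)|\lambda)(\nabla g(x)z)\ \ge0.$$
This quantity depends on $g$ only through $g(x)$ and $\nabla g(x)$.

**Theorem 3.5 (First-order form).** *In addition to (A1)–(A3), let $D$ be $C^2$-cone reducible at each of its points. Then $N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ if and only if*
$$\Delta(x,x^*):=\inf_{z\in\mathbb R^n}\big\{\|z-(x-\bar x)\|^2+c(x,x^*;z)\big\}=o(\rho^2) \tag{3.7}$$
*as $(x,x^*)\to(\bar x,\bar x^*)$ in $\operatorname{gph}N_\Gamma$.*

*Proof.* Let $(x_k,x_k^*)\in\operatorname{gph}N_\Gamma$ converge from $(u,u^*)$ with step sizes $t_k$, and let $z_k\to u$. Proposition 3.1 (i), applied to convergent subsequences of multipliers, shows that
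$$\sup_{\lambda\in\Lambda_\kappa(x_k,x_k^*)}\big|\langle z_k,\nabla^2\langle\lambda,g\rangle(x_k)z_k\rangle-\langle u,u^*\rangle\big|\to0.$$
By (3.6), condition (3.5) is therefore equivalent to $c(x_k,x_k^*;z_k)\to0$. Since $c$ is homogeneous of degree two in $z$, suitable $z_k\to u$ exist exactly when $\Delta(x_k,x_k^*)=o(t_k^2)$.

As $\rho(x_k,x_k^*)=O(t_k)$, condition (3.7) implies semismoothness\* by Theorem 3.3. Conversely, any sequence with $0<\rho(x_k,x_k^*)\to0$ has a subsequence converging from some direction with $t_k=\rho(x_k,x_k^*)$. Hence semismoothness\* implies (3.7). ∎

For the cone of positive semidefinite matrices, the criterion is explicit through the well-known formula $d^2\delta_D(a|\lambda)(\xi)=-2\langle\lambda,\xi a^\dagger\xi\rangle$ for $\xi\in\mathcal K_D(a,\lambda)$, with value $+\infty$ elsewhere. Here $a^\dagger$ is the pseudoinverse, cf. [4, Section 5.3].

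## 4 Application: Polyhedral constraints and Whitney's condition

### 4.1 The criterion and the order

For $x\in\Gamma$ near $\bar x$, put
$$L(x)=\operatorname{lin}T_\Gamma(x)=N_\Gamma(x)^\perp,\qquad r(x)=\|x-\bar x\|+\operatorname{dist}(\bar x^*,N_\Gamma(x)).$$
For a system of equalities and inequalities, $L(x)$ is the null space of the active gradients.

**Theorem 4.1 (Whitney criterion).** *Assume (A1) and (A3), and let $D$ be a convex polyhedral cone.*

(i) *$N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ if and only if*
$$\operatorname{dist}(x-\bar x,L(x))=o(r(x))\quad\text{as }\Gamma\ni x\to\bar x.$$

(ii) *Let $\nabla^2g$ be Hölder continuous near $\bar x$ with exponent $\gamma\in(0,1]$. Then $N_\Gamma$ is semismooth\* of order $\gamma$ at $(\bar x,\bar x^*)$ if and only if*
$$\operatorname{dist}(x-\bar x,L(x))=O(r(x)^{1+\gamma})\quad\text{as }\Gamma\ni x\to\bar x.$$

*Proof.* We first prove necessity in both statements. Since $\operatorname{dist}(x-\bar x,L(x))\le\|x-\bar x\|$, only points $x\ne\bar x$ with small $r(x)$ matter. Choose $x^*\in\operatorname{ri}N_\Gamma(x)$ with $\rho(x,x^*)\le2r(x)$.

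Let $(z,z^*)$ be tangent to $\operatorname{gph}N_\Gamma$ at $(x,x^*)$. Then $z\in T_\Gamma(x)$. Inequality (2.3), applied at the approximating points of the graph with $x'=x$, gives $\langle x^*,z\rangle\ge0$. The functional $\langle\cdot,z\rangle$ is thus nonpositive on $N_\Gamma(x)$ and vanishes at a relative interior point. Hence $z\in L(x)$.

It follows that $(w,0)$ is a regular normal to the graph at $(x,x^*)$ for every $w\in L(x)^\perp$. Inserting these normals into (2.1), or into its version of order $\gamma$, gives the required estimates.

For sufficiency, recall that polyhedrality makes $d^2\delta_D(a|\lambda)$ the indicator function of $\mathcal K_D(a,\lambda)$. Hence $c(x,x^*;\cdot)$ is the indicator function of $\mathcal K_\Gamma(x,x^*)\supset L(x)$, and
$$\Delta(x,x^*)\le\operatorname{dist}(x-\bar x,L(x))^2.$$
Since $r(x)\le\rho(x,x^*)$, Theorem 3.5 completes the proof of (i).

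It remains to prove sufficiency in (ii). Let $\Pi$ have the Jacobian $V$ at a point $p=x+x^*$ near $\bar p$. Let $z$ be the projection of $x-\bar x$ onto $L(x)$, and let $\lambda$ attain the maximum in (3.6) for this $z$. With $H$ and $G$ as in Lemma 3.2, the right-hand side of (3.4) vanishes, so
$$VGz=z.$$
By (3.3), $\pm\nabla g(x)V\xi\in T_D(g(x))$ for all $\xi$. Hence $V\nabla g(x)^T$ vanishes on $E=\operatorname{sp}N_D(g(x))$.

Only finitely many subspaces $E$ occur. Moreover, $\lambda\in E$ and $A^T\lambda-\bar x^*=O(\rho)$. For small $\rho$, this forces $\bar x^*\in A^TE$, and there is $\hat\lambda\in E$ with $A^T\hat\lambda=\bar x^*$ and $\hat\lambda-\lambda=O(\rho)$. Consequently,
$$\begin{aligned}p-\bar p&=x-\bar x+(\nabla g(x)-A)^T\hat\lambda+\nabla g(x)^T(\lambda-\hat\lambda)\\&=G(x-\bar x)+\nabla g(x)^T(\lambda-\hat\lambda)+O(\rho^{1+\gamma}).\end{aligned}$$
Applying $V$ and using the assumed estimate, we obtain
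$$x-\bar x-V(p-\bar p)=(I-VG)(x-\bar x-z)+O(\rho^{1+\gamma})=O(\rho^{1+\gamma}).$$
The constants are uniform, so the bound passes to limits and convex combinations, that is, to all $V\in\partial\Pi(p)$. Identity (2.5) finishes the proof. ∎

Recall from [9, Proposition 3.2] that a closed set $\Omega$ is semismooth\* at $\bar x$ if $\langle w,x-\bar x\rangle=o(\|x-\bar x\|)$ uniformly in unit vectors $w\in\widehat N_\Omega(x)$.

**Corollary 4.2.** *In the setting of Theorem 4.1, the following are equivalent.*

(i) *$N_\Gamma$ is semismooth\* at $(\bar x,x^*)$ for every $x^*\in N_\Gamma(\bar x)$.*

(ii) *$N_\Gamma$ is semismooth\* at $(\bar x,0)$.*

(iii) *Whitney's condition (1.1) holds.*

*They are satisfied if $g^{-1}(F)$ is semismooth\* at $\bar x$ for every nonempty face $F$ of $D$. They are also satisfied if the system is non-degenerate in every direction $u\ne0$, i.e., if $\ker A^T\cap\operatorname{sp}N_D(Au)=\{0\}$ for all such $u$.*

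*Proof.* We always have $r(x)\ge\|x-\bar x\|$, with equality for $\bar x^*=0$. This gives the equivalence.

If $g(x)\in\operatorname{ri}F$, then $\langle\mu,g\rangle$ vanishes on $g^{-1}(F)$ for every $\mu\in\operatorname{sp}N_D(g(x))$. Thus $L(x)^\perp\subset\widehat N_{g^{-1}(F)}(x)$. As $D$ has finitely many faces, the first sufficient condition implies (1.1).

For the second, let $x_k\in\Gamma$ converge to $\bar x$ from a unit direction $u$. Let $w_k=\nabla g(x_k)^T\mu_k$ be unit vectors with $\mu_k\in\operatorname{sp}N_D(g(x_k))$. By polyhedrality,
$$N_D(g(x_k))=N_D(g(x_k)/t_k)\subset N_D(Au)$$
for large $k$. Hence $\mu_k\perp Au$, and $\mu_k$ is bounded by non-degeneracy. Thus $\langle w_k,u\rangle=\langle\mu_k,(\nabla g(x_k)-A)u\rangle\to0$, which proves (1.1). ∎

Condition (1.1) is invariant under $C^1$ diffeomorphisms. Two feasible sets of this class that are locally $C^1$-diffeomorphic therefore share property (i), although the induced map between the graphs of their normal cone mappings need not be differentiable.

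### 4.2 Examples

The first example shows that semismoothness\* can fail on a large set. It also shows that no condition on the derivatives of $g$ at $\bar x$ alone can be both necessary and sufficient.

**Example 4.3.** Let $h\in C^\infty(\mathbb R)$ satisfy $|h''|\le1$, and let
$$\Gamma=\{x\in\mathbb R^2\mid x_1^2\pm h(x_1)-x_2\le0\}.$$
Both constraints are convex and there is a Slater point. Suppose that $h(\tau)=h'(\tau)=0$. Put $\bar x=(\tau,\tau^2)$ and $\bar x^*=\alpha(2\tau,-1)$ with $\alpha\ge0$.

At a boundary point $x$ for which $x_1$ is a simple zero of $h$, we have $L(x)=\{0\}$. Also $\alpha(2x_1,-1)\in N_\Gamma(x)$, so $r(x)=O(\|x-\bar x\|)$. If, on the other hand, there are no simple zeros near $\tau$, then the boundary is $C^1$ near $\bar x$ and (1.1) holds. By Theorem 4.1, $N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ if and only if $\tau$ is not a limit of simple zeros of $h$. Both cases occur among functions $h$ whose derivatives all vanish at $\tau$.

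Now take a Cantor set $S$ of positive measure. Let $h$ be a sum of sufficiently small bumps, one in each bounded gap of $S$, each having a simple zero. Every $\tau\in S$ is then a limit of simple zeros. By [9, Corollary 3.8], the projection onto $\Gamma$ fails to be semismooth on the set
$$\{(\tau,\tau^2)+\alpha(2\tau,-1)\mid\tau\in S,\ \alpha\ge0\},$$
which has positive area.

Chen, Ma and Sun [5] bounded the order of semismoothness from above, for certain slices of the semidefinite cone, by testing secants against normals. Theorem 4.1 (ii) says that for polyhedral $D$ such a test is exact, once the whole span of the normal cone is used.

**Example 4.4.** Let $\Gamma\subset\mathbb R^3$ be the intersection of the ball $\|x\|^2\le x_3$ with the ellipsoid $\|x\|^2+x_2^2-x_1x_3\le x_3$. The point $(0,0,\frac12)$ is a Slater point. Take $\bar x=0$ and $\bar x^*=(0,0,-1)$. On the boundary, $r(x)$ is comparable to $\|x\|$.

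Where at most one constraint is active, $\operatorname{dist}(x,L(x))=O(\|x\|^2)$. Near the origin, both are active exactly on the cuspidal curve
$$x(s)=(s^2,s^3,s^4)/(1+s^2+s^4).$$
For small $s\ne0$ the two gradients are independent, so $L(x(s))=\mathbb Rx'(s)$. This line tends to the first coordinate axis, and
$$x(s)-\tfrac s2x'(s)=(0,-\tfrac12s^3,0)+O(s^4).$$
Hence $\operatorname{dist}(x(s),L(x(s)))$ is comparable to $\|x(s)\|^{3/2}$, and the exact order is $\frac12$. In particular, the projection onto an intersection of two ellipsoids need not be strongly semismooth.

Without polyhedrality, Whitney's condition cannot replace the curvature criterion.

**Example 4.5.** Let $D=\{a\in\mathbb R^3\mid a_1\ge\|(a_2,a_3)\|\}$ and $g(x)=(x_2-x_1^2,\,h(x_1),\,\ell(x_1))$, where
$$h(t)=e^{-1/t^2}\sin(1/t),\qquad\ell(t)=t^{-4}e^{-2/t^2},\qquad h(0)=\ell(0)=0.$$
Robinson's constraint qualification holds at $\bar x=0$. The set $\Gamma$ is the epigraph of $\varphi(t)=t^2+\|(h(t),\ell(t))\|$. This function is $C^1$, so (1.1) holds.

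At $t_k=1/(k\pi)$ we have $h=0$ and $h'^2=\ell$. Therefore
$$\varphi'(t_k)=2t_k+\ell'(t_k),\qquad\varphi''(t_k)=3+\ell''(t_k).$$
The points $x_k=(t_k,\varphi(t_k))$ with normals $x_k^*=(\varphi'(t_k),-1)$ converge to $(0,(0,-1))$ from the direction $u=(1,0)$, $u^*=(2,0)$. Taylor expansion of $\varphi$ at $t_k$ gives $d^2\delta_\Gamma(x_k|x_k^*)(z)\ge\varphi''(t_k)z_1^2$. The left-hand side of (3.5) is thus at least $3$, whereas $\langle u,u^*\rangle=2$. By Theorem 3.3, $N_\Gamma$ is not semismooth\* at $(0,(0,-1))$.

**Remark 4.6.** Definability cannot be dropped from Theorem 3.3. Let $g$ be the identity and $D$ any closed convex cone. For $x_k=t_ku_k$, the choice $z_k=u_k$ makes the left-hand side of (3.5) zero, while $\langle u,u^*\rangle\ge0$ by monotonicity. So condition (ii) of the theorem always holds.

Now take a set from Example 4.3 and a point $y$ where (1.1) fails. Let $\Gamma_0$ be its intersection with a closed ball around $y$, and let $K\subset\mathbb R^3$ be the cone generated by $\Gamma_0\times\{1\}$. Near $(y,1)$, the cone $K$ is smoothly diffeomorphic to $\Gamma_0\times\mathbb R$. By Corollary 4.2, $N_K$ is not semismooth\* at $((y,1),0)$. For $D=K^\circ$, the mapping $N_D=N_K^{-1}$ is then not semismooth\* at $(0,(y,1))$.

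## Final Remarks

Under metric subregularity, the multipliers never obstruct semismoothness\* of the normal cone mapping for the systems considered here. Only radial curvature can, and for polyhedral constraints it is produced by edges and corners that do not point towards the reference point.

We have left two questions open. Is there an exact criterion for the mapping $(p,x)\rightrightarrows N_{\Gamma(p,x)}(x)$ from [1, Section 5.2], whose graph is in general not parametrized by a projection? Does the rate in (3.7) determine the order of semismoothness\* for some non-polyhedral cones? Our argument does not settle the latter, because Proposition 3.1 provides no rate.
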